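\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.95cm,right=2.95cm,top=2.8cm,bottom=2.8cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Leb}{\mathcal{L}}
\newcommand{\Hau}{\mathcal{H}}

\begin{document}
\title[The transport density for almost every translation]{Sharp summability exponents for the planar transport density under almost every translation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The transport density between two compactly supported $L^{p,q}$ densities, $1<p<\infty$, is known to lie in $L^{p,q}$. We find how far the exponent $p$ improves in the plane for almost every translation of the target. The transport density is then in $L^s$ for all $s<r$, where $r=p/(2-p)$ if $p\le 3/2$ and $r=2p$ if $p\ge3/2$. If the target is only a measure, the same holds with $r=\min\{2p-1,2\}$. In each case we construct data for which every $s>r$ fails on a set of translations of positive measure. The examples have versions in all dimensions $d\geq2$. The estimates are planar, and the case $s=r$ is left open.
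\end{abstract}
\maketitle

\section{Introduction}
Consider two non-negative measures $\mu$ and $\nu$ of equal mass on a compact convex set $\Omega\subset\R^d$, $d\ge2$. In Kantorovich's formulation, the problem of Monge is
$$\mbox{(KP)}\qquad \min\left\{\int|x-y|\dd\gamma(x,y)\;:\;\gamma\ge0\mbox{ has marginals }\mu\mbox{ and }\nu\right\},$$
and its dual is
$$\mbox{(DP)}\qquad \max\left\{\int u\dd(\mu-\nu)\;:\;u:\R^d\to\R\mbox{ is $1$-Lipschitz}\right\}.$$
A maximizer is called a \emph{potential} for $\mu-\nu$. Admissible $\gamma$ and $u$ are both optimal exactly when $u(x)-u(y)=|x-y|$ on $\spt\gamma$. The maximal segments along which $u$ decreases at unit speed are the \emph{transport rays}, and an interior point of a ray belongs to no other ray. The \emph{transport density} is the measure
\begin{equation}\label{sigma}
\sigma(A)=\int\Hau^1(A\cap[x,y])\dd\gamma(x,y),
\end{equation}
with $\gamma$ optimal. We always assume that $\mu=f^+\cdot\Leb^d$. Then $\sigma$ is absolutely continuous and independent of $\gamma$ (see \cite{FM,S09,book}). When $\nu$ has a density, we denote it by $f^-$.

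By the work of De Pascale, Evans and Pratelli \cite{DEP,DP1,DP2}, $f^\pm\in L^p$ implies $\sigma\in L^p$. Santambrogio \cite{S09} gave a short proof and also treated data with different exponents. In particular, if $f^+\in L^p$ and $f^-$ is bounded, then $\sigma\in L^s$ for $s<dp/(d-1)$. Dweik \cite{Dw} proved the Lorentz space estimates
\begin{equation}\label{known}
\begin{aligned}
f^+,\,f^-\in L^{p,q}\;&\Rightarrow\;\sigma\in L^{p,q}&&\mbox{for }1<p<\infty,\\
f^+\in L^{p,q},\ \nu\mbox{ arbitrary}\;&\Rightarrow\;\sigma\in L^{p,q}&&\mbox{for }1<p<d/(d-1),
\end{aligned}
\end{equation}
where $1\le q\le\infty$. Lorentz estimates at the limiting exponent $d/(d-1)$ were obtained later in \cite{S23}.

The exponent $p$ in the conclusions of \eqref{known} cannot be raised, as one sees by moving thin tubes of mass along their axes. This obstruction requires the source and the target to be aligned, so we ask what remains of it when their relative position is typical. For $z\in\R^d$, let $\nu_z$ be the translate of $\nu$ by $z$, and let $\sigma_z$ be the transport density between $\mu$ and $\nu_z$. For $1<p<\infty$, set
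$$r_d(p)=\begin{cases}\dfrac{(d-1)p}{d-p}&\mbox{if }p\le2-\frac1d,\\[3mm] \dfrac{dp}{d-1}&\mbox{if }p\ge2-\frac1d,\end{cases}
\qquad\qquad \bar r_d(p)=\min\left\{\frac{dp-1}{d-1},\,\frac{d}{d-1}\right\}.$$
Our purpose is to show that in the plane these are the exact thresholds. In Section \ref{sec:est} we prove that, for $d=2$,
\begin{equation}\label{main}
\begin{aligned}
f^+,\,f^-\in L^{p,q}\;&\Rightarrow\;\sigma_z\in L^s\ \mbox{ for a.e. $z$ and all }s<r_2(p),\\
f^+\in L^{p,q},\ \nu\mbox{ arbitrary}\;&\Rightarrow\;\sigma_z\in L^s\ \mbox{ for a.e. $z$ and all }s<\bar r_2(p).
\end{aligned}
\end{equation}
Both thresholds exceed $p$ throughout the corresponding ranges in \eqref{known}. No smoothness and no separation of the supports is assumed. In Section \ref{sec:ex} we construct, for every $d\ge2$ and $1<p<\infty$, compactly supported data of the following three kinds.
\begin{itemize}
\item[(A)] $f^\pm\in L^{p,1}$, and $\sigma_z\notin L^s$ for all $s>r_d(p)$ and \emph{every} sufficiently small $z\ne0$.
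\item[(B)] $f^+\in L^{p,1}$, $\nu$ is a measure, and $\sigma_z\notin L^s$ for all $s>\bar r_d(p)$ and all $z$ in a set of positive measure.
\item[(C)] $f^\pm\in L^{p,1}$, and $\sigma_z\notin L^s$ for all $s>p$ and all $z$ in a dense $G_\delta$ subset of $\R^d$.
\end{itemize}
We do not decide the limiting exponents in \eqref{main}, nor whether \eqref{main} has an analogue for $d\ge3$.

To our knowledge, such a gain was available only in special cases where the rays are known in advance. If $f^+=f^-$, the rays are parallel to $z$. The estimate of Oberlin and Stein \cite{OS} for the Radon transform then gives $\sigma_z\in L^{p/(2-p)}$ for a.e.\ $z$, when $f^+\in L^p(\R^2)$ and $p<2$. If $\nu$ is a Dirac mass, $\sigma_z$ is governed by a radial projection of $\mu$; see \cite{Or}. The thresholds $2p$ and $2p-1$ do not appear when $f^+=f^-$. Our examples for them rest on a shielding effect: a radial transport in an annulus keeps the rays inside the annulus from reacting to the translation.

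For general data we have no control on how the rays depend on $z$, and we use only that they do not cross. Given $E\subset\R^2$, we construct one function which bounds $\Hau^1(E\cap J)$ along nearly all segments $J$ of \emph{any} disjoint family. It is independent of $z$, so it can be averaged over translations. This is a relative of Katz's estimate \cite{Katz} for the maximal function along finitely many directions. As in Demeter's proof \cite{Dem} of that estimate, the scales are summed by the exponential martingale bound of Chang, Wilson and Wolff \cite{CWW}. The square function is of the type studied by Dorronsoro \cite{Dor}.

We write $|A|$ for Lebesgue measure and $B_R$ for the open ball $B(0,R)$. About Lorentz spaces we use only that $L^{p,1}\subset L^{p,q}\subset L^{p,\infty}$, that $L^{p,1}$ is a Banach space for an equivalent norm, and that $\|\one_A\|_{L^{p,1}}=p|A|^{1/p}$. We also use two standard consequences of duality and of the uniqueness of $\sigma$ (see \cite{book}).
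\begin{itemize}
\item[(P1)] The transport density depends only on $g=\mu-\nu$; we denote it by $\sigma[g]$. If the terms of a sum $g=\sum g_i$, absolutely convergent in total variation and supported in a fixed compact set, have a common potential $u$, then $u$ is a potential for $g$ and $\sigma[g]=\sum\sigma[g_i]$.
\item[(P2)] Under weak convergence of the data in a fixed compact set, limits of optimal plans and of potentials are optimal. If all the sources, including the limit, are absolutely continuous, the transport densities converge weakly. Thus $\|\sigma\|_{L^s}$ is lower semicontinuous, and $\sigma_z(x)$ can be chosen jointly measurable in $(z,x)$.
\end{itemize}

\section{Improved estimates on the transport density in the plane}\label{sec:est}
In this section $d=2$. We begin with a Lipschitz family of lines in a strip. Let $f\ge0$ be a bounded Borel function with bounded support on $\R\times[0,1]$. We describe the line $x=a+bt$ by the point $(a,b)$ and set
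\begin{equation}\label{F}
Xf(a,b)=\int_0^1f(a+bt,t)\dd t,\qquad F(a,b)=\int_0^1\!\!\int_0^{a+bt}f(x,t)\dd x\dd t.
\end{equation}
For a dyadic square $Q$ of side $\ell(Q)$ in the $(a,b)$-plane, let $3Q$ be the concentric closed square of side $3\ell(Q)$. Define
$$\beta(Q)=\frac1{\ell(Q)}\,\min_{P\ \mathrm{affine}}\ \max_{3Q}|F-P|,\qquad S(a,b)=\bigg(\sum_{Q\,:\,(a,b)\in3Q}\beta(Q)^2\bigg)^{1/2}.$$
In the Appendix we prove that
\begin{equation}\label{square}
\sum_Q\beta(Q)^2\,\ell(Q)\le C\|f\|_{L^2}^2.
\end{equation}

\begin{lemma}\label{lem:strip}
Let $K\ge2$ and let $\theta:\R\to\R$ be $(1/K)$-Lipschitz. Then, for every $\rho>0$,
$$\big|\big\{a\;:\;Xf(a,\theta(a))>6\rho,\ \ S(a,\theta(a))\le\rho/\sqrt K\big\}\big|\le3e^{-K/288}\,\frac{\|f\|_{L^1}}{\rho}.$$
\end{lemma}
\begin{proof}
For $t\in[0,1]$, the map $a\mapsto a+t\theta(a)$ is increasing and bi-Lipschitz. By a change of variables, $a\mapsto F(a,\theta(a))$ is a primitive of
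$$G(a)=\int_0^1f(a+t\theta(a),t)\,(1+t\theta'(a))\dd t\;\ge\;\tfrac12Xf(a,\theta(a)),$$
and $\int G=\|f\|_{L^1}$.

Let $I=[a_-,a_+)$ be a dyadic interval with midpoint $a_0$. Put $y_i=(a_i,\theta(a_i))$ for $i\in\{-,0,+\}$, and denote by $G_I$ and $\theta'_I$ the averages over $I$. The averages over the two halves of $I$ are $G_I\pm\Delta_I$ and $\theta'_I\pm\kappa_I$, where
$$\Delta_I=\frac{F(y_+)+F(y_-)-2F(y_0)}{|I|},\qquad\kappa_I=\frac{\theta(a_+)+\theta(a_-)-2\theta(a_0)}{|I|},\qquad|\kappa_I|\le\frac1K.$$
Let $Q_I$ be the dyadic square of side $|I|$ containing $y_-$, and let $P$ realize $\beta_I:=\beta(Q_I)$. The square $3Q_I$ contains the graph of $\theta$ over $\bar I$ and the points $y_0\pm(0,|I|/4)$. Hence
$$|\Delta_I|\le4\beta_I+|\kappa_I|\,|\partial_bP|.$$
In the strip, the two lines $y_0\pm(0,|I|/4)$ lie between the lines $y_-$ and $y_+$. Since $f\ge0$, the values of $F$ at these two points differ by at most $F(y_+)-F(y_-)=|I|\,G_I$. So $|\partial_bP|\le2G_I+4\beta_I$, and we obtain
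\begin{equation}\label{increment}
|\Delta_I|\le6\beta_I+2|\kappa_I|\,G_I,\qquad\qquad\sum_{I\ni a}\beta_I^2\le S(a,\theta(a))^2.
\end{equation}

The maximal dyadic intervals $I_0$ with $G_{I_0}>\rho$ cover almost all of $\{G>3\rho\}$. They satisfy $G_{I_0}\le2\rho$, and their total length is at most $\|f\|_{L^1}/\rho$. Fix one of them and equip it with normalized Lebesgue measure $\mathbb P$. Let $G_n,\theta'_n,\Delta_n,\kappa_n$ be the above quantities for the dyadic interval of length $2^{-n}|I_0|$ containing $a$. We have $\cosh y\le e^{y^2/2}$ for all $y$, and $\cos y\le e^{-y^2/2}$ for $|y|\le1$. Therefore, for every $\lambda\in\R$,
$$\exp\Big(\lambda(G_n-G_0)-\frac{\lambda^2}2\sum_{m<n}\Delta_m^2\Big)\qquad\mbox{and}\qquad\cos(K\theta'_n)\,\exp\Big(\frac{K^2}2\sum_{m<n}\kappa_m^2\Big)$$
are positive supermartingales. As $\cos(K\theta_n')\ge\cos1>1/2$, the second one gives
$$\mathbb P\Big(\sum_m\kappa_m^2>1/K\Big)\le2e^{-K/2}.$$

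For almost every $a\in I_0$ in the set of the statement, there is a first $n$ with $G_n>3\rho$. If moreover $\sum_m\kappa_m^2\le1/K$, then \eqref{increment} gives
$$\sum_{m<n}\Delta_m^2\le\frac{72\rho^2}K+\frac{8(3\rho)^2}K=\frac{144\rho^2}K.$$
Since $G_n-G_0>\rho$, the first supermartingale with $\lambda=K/(144\rho)$ then reaches $e^{K/288}$. By the maximal inequality, this has probability at most $e^{-K/288}$. We conclude by summing over $I_0$.
\end{proof}

We now pass to arbitrary disjoint segments. In the next statement, $N$ is chosen before the family.

\begin{proposition}\label{prop:majorant}
Let $E\subset B_1$ be a Borel set and $k\ge1$ an integer. There is a Borel function $N:\R^2\to[0,\infty]$ with
$$\int N\le C\,(k^4|E|+2^{-k})$$
and the following property. For every family of pairwise disjoint open segments in $B_1$, there is a Borel set $Y$ with $|Y|\le C2^{-k}$ such that each segment $J$ of the family which is not contained in $Y$ satisfies
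$$\Hau^1(E\cap J)^2\le N(y)\qquad\mbox{for all }y\in J.$$
The constant $C$ is absolute.
\end{proposition}
\begin{proof}
We use coordinates $(x,t)$. By symmetry, it suffices to treat the segments making an angle at most $\pi/4$ with the $t$-axis. Put $K=1000k$, and let $\mathcal D$ be the set of dyadic intervals $H=[t_H,t_H+|H|)\subset(-1,1)$ with $2^{-k}\le|H|\le1/2$. For $H\in\mathcal D$, define
$$f_H(x,\tau)=\one_E(x,t_H+|H|\tau),\qquad0\le\tau\le1,$$
and let $\beta_H$, $S_H$ be the corresponding quantities. The point $(a,b)$ now describes the line $\{(a+b\tau,\,t_H+|H|\tau):\tau\in\R\}$. Let $T_H(Q)$ be the part of the strip $\{|t|<1\}$ covered by the lines with $(a,b)\in3Q$. In this strip $|\tau|\le2/|H|$, so $|T_H(Q)|\le18\,\ell(Q)/|H|$. Set
$$W=\sum_{H\in\mathcal D}|H|^2\sum_Q\beta_H(Q)^2\,\one_{T_H(Q)}.$$
By \eqref{square},
\begin{equation}\label{W}
\int W\le C\sum_{H\in\mathcal D}|H|\,\|f_H\|_{L^2}^2=C\sum_{H\in\mathcal D}|E\cap(\R\times H)|\le Ck|E|.
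\end{equation}

Now fix a disjoint family. Call a dyadic interval $H$ \emph{admissible} for a segment if the closed $K|H|$-neighborhood of $H$ lies in the projection of the segment on the $t$-axis. Suppose that $H\in\mathcal D$ is admissible for two different segments, with parameters $(a,b)$ and $(a',b')$. Then $a-a'+(b-b')\tau\ne0$ for $|\tau|\le K$, that is, $K|b-b'|<|a-a'|$. So all these parameters lie on the graph of a $(1/K)$-Lipschitz function $\theta_H:\R\to\R$.

Apply Lemma \ref{lem:strip} with $\rho=2^{j-k}$, $j=0,1,\dots$, noting that $\|f_H\|_{L^1}\le2$. We find an open set $A_H\subset\R$ with $|A_H|\le C2^ke^{-K/288}$ such that
\begin{equation}\label{good}
Xf_H(a,\theta_H(a))\le12\max\big\{2^{-k},\,\sqrt K\,S_H(a,\theta_H(a))\big\}\qquad\mbox{for }a\notin A_H.
\end{equation}
Let $Y$ be the part of $\{|t|<1\}$ covered by the lines $(a,\theta_H(a))$ with $a\in A_H$ and $H\in\mathcal D$. This set is $\sigma$-compact. For each $H$, the lines cut out horizontal sections of measure at most $2^{k+1}|A_H|$, and $\#\mathcal D\le2^{k+2}$. Thus $|Y|\le C8^ke^{-K/288}\le C2^{-k}$.

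Take a segment $J\not\subset Y$ of the family. Its maximal admissible intervals partition its projection. Each such interval $H$ lies within distance $(2K+2)|H|$ of an endpoint of the projection, so there are at most $6K$ of any given length. Hence at most $6Kk$ of them belong to $\mathcal D$, and the others have total length at most $6K2^{-k}$. For the former, \eqref{good} applies to the parameters $(a_H,b_H)$ of $J$, and
$$\sum_H|H|^2S_H(a_H,b_H)^2\le W(y)\qquad\mbox{for all }y\in J.$$
The Cauchy--Schwarz inequality now gives
$$\Hau^1(E\cap J)\le\sqrt2\,\Big(6K2^{-k}+\sum_H|H|\,Xf_H(a_H,b_H)\Big)\le Ck2^{-k}+Ck^{3/2}\,W(y)^{1/2}.$$
In view of \eqref{W}, we can take $N=C(k^3W+2^{-k}\one_{B_1})$.
\end{proof}

To apply this to transport rays, we recall Klartag's needle decomposition \cite[Theorems 1.4 and 1.5]{Kl}, in the case of a Euclidean disc. Let $f^\pm$ be integrable and compactly supported in $B_{1/2}$, and let $u$ be a potential for $f=f^+-f^-$. Let $\mathcal T$ be the family of relative interiors of the rays of $u$ in $B_{1/2}$. These segments are pairwise disjoint, their union $\Sigma$ is measurable, and $f=0$ a.e.\ outside $\Sigma$. There are a measure $\pi$ on $\mathcal T$ and, for $\pi$-a.e.\ $J$, a measure $m_J=h_J\cdot\Hau^1$ on $J$, with $h_J$ \emph{positive and concave}, such that $\int f\dd m_J=0$ and
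\begin{equation}\label{needle}
|A\cap\Sigma|=\int_{\mathcal T}m_J(A)\dd\pi(J)\qquad\mbox{for every measurable }A.
\end{equation}
Moreover, the union of a $\pi$-measurable subfamily is measurable. We identify each $J$ with an interval $(0,L)$, $L\le1$, oriented so that $u$ decreases. The next lemma is a form of the familiar equation for $\sigma$ along a ray \cite{EG,FM}.

\begin{lemma}\label{lem:ray}
We have $\sigma=0$ a.e.\ outside $\Sigma$ and, for $\pi$-a.e.\ $J$ and a.e.\ $t\in(0,L)$,
$$\sigma(t)\,h_J(t)\le\min\bigg\{\int_0^tf^+\dd m_J,\ \int_t^Lf^-\dd m_J\bigg\}.$$
\end{lemma}
\begin{proof}
Take an optimal plan between the positive and negative parts of $f$. Almost every pair that it couples lies in a single $J\in\mathcal T$, which gives the first assertion. If $A$ is the union of a $\pi$-measurable subfamily and $\Phi$ is a polynomial, then \eqref{sigma} gives
$$\int_A\Phi'(u)\,\sigma=\int_A\Phi(u)\,f.$$
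By \eqref{needle}, for a.e.\ $J$ we have $\int\Phi'(u)\sigma\dd m_J=\int\Phi(u)f\dd m_J$ for all monomials $\Phi$. An integration by parts yields $\sigma(t)h_J(t)=\int_0^tf\dd m_J=-\int_t^Lf\dd m_J$ for a.e.\ $t$.
\end{proof}

The weight $h_J$ may degenerate at the ends of a ray. The following lemma accounts for this.

\begin{lemma}\label{lem:1d}
Let $h$ be positive and concave on $(0,L)$, $L\le1$. Put $h^*=\sup h$ and $m=h\cdot\Leb^1$.
\begin{itemize}
\item[(a)] If $M\ge0$ and $1\le r\le2$, then $m(\{h\le M\})\le2M(M/h^*)^{r-1}$.
\item[(b)] Let $A,A'\subset(0,L)$ be measurable, $\alpha,\alpha'>0$, $w=\sqrt{\alpha\alpha'}$, and
$$U=\big\{t\;:\;h(t)\le\alpha\,m(A\cap(0,t))\ \mbox{ and }\ h(t)\le\alpha'\,m(A'\cap(t,L))\big\}.$$
Then $U$ is empty if $w<1$, and in all cases
$$m(U)\le2w\sqrt{m(A)\,m(A')},\qquad m(U)\le w^3\big(|A|^2\,m(A')+|A'|^2\,m(A)\big).$$
\end{itemize}
\end{lemma}
\begin{proof}
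By homogeneity we may assume $h^*=1$. Extend $h$ continuously to $[0,L]$ and let $c$ be a maximum point. On $(0,c]$ the function $h$ is non-decreasing and $h(t)\ge t$, so $m((0,t))\le h(t)^2$. The symmetric bound holds on $[c,L)$. Therefore
\begin{equation}\label{sup}
m(V)\le2\sup_Vh^2\qquad\mbox{for every non-empty measurable }V\subset(0,L).
\end{equation}
This gives (a), because $h^2\le h^r$.

For (b), take $t\in U$ and put $\eta=h(t)\le1$. By symmetry, assume $t\le c$. From $\eta\le\alpha\,m(A\cap(0,t))\le\alpha\eta\min\{|A|,t\}$ we get $1\le\alpha|A|$ and $1\le\alpha\eta$. We also have
$$\eta\le\alpha\,m(A),\qquad\eta\le\alpha'm(A')\le\alpha'|A'|\le\alpha'.$$
Hence $w\ge1$, $\ \eta\le w\sqrt{m(A)m(A')}$ and $\eta\le w^2|A||A'|$. The product of the last two inequalities gives $2\eta^2\le w^3(|A|^2m(A')+|A'|^2m(A))$. Both claimed bounds follow from \eqref{sup}.
\end{proof}

We can now prove \eqref{main} in a quantitative form, starting with an arbitrary target. The constants $C$ below depend only on $p$, $s$, $R$ and $\Omega$.

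\begin{proposition}\label{prop:one}
Let $\Omega\subset\R^2$, $1<p<\infty$ and $f^+\in L^{p,\infty}(\Omega)$, and let $\nu$ be any non-negative measure on $\Omega$ with the same mass. If $1\le s<\min\{2p-1,2\}$ and $R>0$, then
$$\int_{B_R}\|\sigma_z\|_{L^s}^s\dd z\le C\,\|f^+\|_{L^{p,\infty}}^s.$$
\end{proposition}
\begin{proof}
By a dilation and by homogeneity, we assume $\Omega\subset B_{1/5}$, $R\le1/5$ and $\|f^+\|_{L^{p,\infty}}\le1$. It is enough to treat $p\le3/2$; put $r=2p-1$. By mollification, (P2) and Fatou's lemma, we may also assume that $\nu$ has a density $f^-$ supported in $B_{1/5}$. We write $f^-_z=f^-(\cdot-z)$ and use only that $\|f^-\|_{L^1}\le C$. Since $\sigma_z$ is supported in $B_{1/2}$, it suffices to prove that
\begin{equation}\label{weak}
\int_{B_R}|\{\sigma_z>\Lambda\}|\dd z\le C\Lambda^{-r}(\log\Lambda)^{C}\qquad\mbox{for }\Lambda\ge3.
\end{equation}

Let $n$ be the least positive integer with $2^{-n}+2^{-n(p-1)}\le\Lambda^{-r}$, so that $n\le C\log\Lambda$. Put $k=\lceil np\rceil$ and $\Lambda_1=\Lambda/(2n+2)^2$. For $|i|\le n$, let $E_i^+=\{2^{i-1}<f^+\le2^i\}$, and let $N_i^+$ be the function given by Proposition \ref{prop:majorant} for $E_i^+$ and $k$. Let $g^+$ be the restriction of $f^+$ to the complement of these sets. Then
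\begin{equation}\label{levels}
|E_i^+|\le C2^{-ip},\qquad\int N_i^+\le Cn^42^{-ip},\qquad\|g^+\|_{L^1}\le C\Lambda^{-r},\qquad2^{-k}\le\Lambda^{-r}.
\end{equation}
None of these objects depends on $z$.

Fix $z$ and use the needle decomposition for $f^+-f_z^-$. By Lemma \ref{lem:ray}, on a.e.\ ray $J$,
$$\sigma_zh_J\le\int g^+\dd m_J+\sum_{|i|\le n}M_i,\qquad M_i:=\min\Big\{2^im_J(E_i^+),\,\int f_z^-\dd m_J\Big\}.$$
Where $\sigma_z>\Lambda$, one of the terms on the right exceeds $\Lambda_1h_J$. For the first term, this happens on a set of $m_J$-measure at most $\Lambda_1^{-1}\int g^+\dd m_J$, because $L\le1$. Its contribution to $|\{\sigma_z>\Lambda\}|$ is thus at most $\|g^+\|_{L^1}/\Lambda_1$.

For the other terms, put $\vartheta=(r-1)/2=p-1$. We have $M_i/h_J^*\le2^i\Hau^1(E_i^+\cap J)$. Suppose that $J$ is not contained in the exceptional set $Y$ given by Proposition \ref{prop:majorant} for $E_i^+$ and $\mathcal T$. Then Lemma \ref{lem:1d}(a) gives
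\begin{align*}
m_J(\{h_J\le M_i/\Lambda_1\})&\le2\Lambda_1^{-r}M_i\,\big(2^i\,\Hau^1(E_i^+\cap J)\big)^{2\vartheta}\\
&\le2\Lambda_1^{-r}\,2^{ip}\,m_J(E_i^+)^{1-\vartheta}\Big(\int N_i^+f_z^-\dd m_J\Big)^{\vartheta}.
\end{align*}
Integrate in $J$ and then in $z$, using H\"older's inequality. By \eqref{needle} and \eqref{levels}, the result is at most
$$C\Lambda_1^{-r}\,2^{ip}\,|E_i^+|^{1-\vartheta}\big(\|N_i^+\|_{L^1}\|f^-\|_{L^1}\big)^{\vartheta}\le Cn^4\Lambda_1^{-r}.$$
The rays contained in $Y$ contribute at most $|Y|\le C\Lambda^{-r}$ for each $z$. Summing over $i$ gives \eqref{weak}.
\end{proof}

When both densities are in $L^{p,\infty}$, we can use Proposition \ref{prop:majorant} from both ends of each ray.

\begin{proposition}\label{prop:two}
Let $\Omega\subset\R^2$, $1<p<\infty$, and let $f^\pm\in L^{p,\infty}(\Omega)$ have the same mass. If $1\le s<r_2(p)$ and $R>0$, then
$$\int_{B_R}\|\sigma_z\|_{L^s}^s\dd z\le C\max\big\{\|f^+\|_{L^{p,\infty}},\|f^-\|_{L^{p,\infty}}\big\}^s.$$
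\end{proposition}
\begin{proof}
We assume $\Omega\subset B_{1/5}$, $R\le1/5$ and $\|f^\pm\|_{L^{p,\infty}}\le1$, and prove \eqref{weak} with $r=r_2(p)$. With this $r$, define $n$, $k$, $\Lambda_1$, $E_i^\pm$, $N_i^\pm$ and $g^\pm$ as before, so that \eqref{levels} holds for both signs. By Lemma \ref{lem:ray},
\begin{align*}
\sigma_z(t)h_J(t)\le{}&\int\big(g^++g^-(\cdot-z)\big)\dd m_J\\
&+\sum_{|i|,|j|\le n}\min\Big\{2^im_J\big(E_i^+\cap(0,t)\big),\ 2^jm_J\big((E_j^-+z)\cap(t,L)\big)\Big\}.
\end{align*}
Where $\sigma_z>\Lambda$, one of the terms exceeds $\Lambda_1h_J$. The first term is handled as in Proposition \ref{prop:one}. The term $(i,j)$ can exceed $\Lambda_1h_J$ only in the set $U$ of Lemma \ref{lem:1d}(b), with
$$A=E_i^+\cap J,\qquad A'=(E_j^-+z)\cap J,\qquad\alpha=2^i/\Lambda_1,\qquad\alpha'=2^j/\Lambda_1.$$
Here $w=2^{(i+j)/2}/\Lambda_1$ is independent of $J$ and $z$, and we may assume $w\ge1$.

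The first bound of that lemma and the Cauchy--Schwarz inequality show that this term contributes to \eqref{weak} at most
\begin{equation}\label{first}
Cw\sqrt{|E_i^+|\,|E_j^-|}\le Cw^{1-p}\Lambda_1^{-p}.
\end{equation}
For the second bound, apply Proposition \ref{prop:majorant} to $E_i^+$ with the rays $J$, and to $E_j^-$ with the segments $J-z\subset B_1$. Except for rays contained in a set of measure $C2^{-k}$, we get
$$m_J(U)\le w^3\bigg(\int_{E_j^-+z}N_i^+\dd m_J+\int_{E_i^+}N_j^-(\cdot-z)\dd m_J\bigg).$$
Integrating in $J$ and $z$, we see that the same contribution is also at most
\begin{equation}\label{second}
C2^{-k}+w^3\big(|E_j^-|\,\|N_i^+\|_{L^1}+|E_i^+|\,\|N_j^-\|_{L^1}\big)\le C\Lambda^{-r}+Cn^4\,w^{3-2p}\Lambda_1^{-2p}.
\end{equation}

If $p\ge3/2$, we use \eqref{second} and $w\ge1$. If $p<3/2$, we use \eqref{second} when $w\le\Lambda_1^{p/(2-p)}$ and \eqref{first} otherwise. In every case the contribution is at most $Cn^4\Lambda_1^{-r}$. Summing over $i$ and $j$ proves \eqref{weak}.
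\end{proof}

\section{Examples limiting the summability of the transport density}\label{sec:ex}
From now on $d\ge2$ and $1<p<\infty$. The first two examples have $f^+=f^-$.

\begin{proposition}\label{prop:linear}
For each of the following properties, there is a compactly supported non-negative $f\in L^{p,1}$ such that the property holds with $f^+=f^-=f$.
\begin{itemize}
\item[(a)] (For $p<d$.) $\sigma_z\notin L^s$ for all $z\ne0$ and all $s>(d-1)p/(d-p)$.
\item[(b)] $\sigma_z\notin L^s$ for all $z$ in a dense $G_\delta$ set and all $s>p$.
\end{itemize}
\end{proposition}
\begin{proof}
Put $e=z/|z|$. The translation by $z$ is optimal, with potential $-e\cdot x$, so
$$\sigma_z(x)=\int_0^{|z|}f(x-te)\dd t.$$
For (a), take $f=\sum_{n\ge1}n^{-2}2^{nd/p}\one_{B_{2^{-n}}}$. For large $n$, we have $\sigma_z\ge n^{-2}2^{n(d/p-1)}$ on a cylinder of radius $2^{-n-1}$ and length $|z|/2$. Hence $\sigma_z\notin L^s$ if $s(d/p-1)>d-1$.

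For (b), let $(v_n)$ be dense in the unit sphere and let $T_n$ be the $2^{-n}$-neighborhood of $[-v_n,v_n]$. Take $f=\sum_{n\ge1}n^{-2}|T_n|^{-1/p}\one_{T_n}$. If $|e-v_n|<2^{-n-1}$, then
$$\sigma_z\ge\min\{1,|z|\}\,n^{-2}\,|T_n|^{-1/p}$$
on the $2^{-n-1}$-neighborhood of $[0,e]$, whose measure is at least $c|T_n|$. The vectors $z$ for which this happens for infinitely many $n$ form a dense $G_\delta$ set.
\end{proof}

The remaining examples are placed inside a shield. Let
$$f_0=\one_{B_6}+c_0\one_{B_4\setminus B_3}-\one_{B_5\setminus B_4},\qquad g^0_z=f_0-\one_{B_6+z},$$
where $c_0>0$ is chosen so that $\int f_0=|B_6|$. The function $f_0$ is non-negative, bounded, and equal to $1$ in $B_3$.

\begin{lemma}\label{lem:shield}
There is $R_0\in(0,1/10)$, depending only on $d$, with the following property. Let $|z|\le R_0$, let $g$ be a signed measure on $\overline{B_1}$ with zero mass and absolutely continuous positive part, and let $v$ be a potential for $g$. Then $g$ and $g_z^0$ have a common potential equal to $v$ on $\overline{B_1}$. In particular,
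$$\sigma[g_z^0+g]\ge\sigma[g].$$
\end{lemma}
\begin{proof}
First let $z=0$. On each half-line from the origin, couple the positive and negative parts of $g_0^0$ by the product plan. This gives an optimal plan, with potential $-|x|$, whose support contains $(3e,5e)$ for every unit vector $e$. So every potential $u$ for $g^0_0$ satisfies $u(3e)-u(5e)=2$. For unit vectors $e,e'$ it follows that
$$u(3e)-u(3e')=u(3e)-u(5e')-2\le\sqrt{4+15|e-e'|^2}-2\le4|e-e'|^2.$$
Since the sphere is connected, $u$ is constant on $\partial B_3$.

By Ascoli's theorem and (P2), there is $R_0\in(0,1/10)$ such that, for $|z|\le R_0$, some potential $u_z$ for $g_z^0$ satisfies $|u_z|\le1$ on $\partial B_3$. We may assume $v(0)=0$, so that $|v|\le1$ on $\overline{B_1}$. If $|x|\le1$, $|y|\ge3$ and $y'\in[x,y]\cap\partial B_3$, then
$$|v(x)-u_z(y)|\le2+|y'-y|\le|x-y|.$$
Thus the function equal to $v$ on $\overline{B_1}$ and to $u_z$ outside $B_3$ has a $1$-Lipschitz extension to $\R^d$. As $g^0_z$ vanishes in $B_3$, this is a potential for both measures. The inequality follows from (P1).
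\end{proof}

Inside the shield we concentrate the mass of a thin cone near its vertex. Write $x=(x_1,x')\in\R\times\R^{d-1}$. For $0<\delta\le1/4$, set
$$\Gamma_\delta=\big\{0<x_1<\tfrac12,\ \ |x'|<\delta^{\frac{d(p-1)}{d-1}}x_1\big\}\subset B_1,\qquad\psi_\delta=\delta^{-d}\one_{\delta\Gamma_\delta}-\one_{\Gamma_\delta}.$$
Then $|\Gamma_\delta|=c\,\delta^{d(p-1)}$, and therefore
$$\psi_\delta\ge-1,\qquad\int\psi_\delta=0,\qquad\|\psi_\delta\|_{L^{p,1}}\le C,\qquad\|\psi_\delta\|_{L^1}\to0\ \mbox{ as }\delta\to0.$$
The radial map $x\mapsto x/\delta$ sends $\delta^{-d}\one_{\delta\Gamma_\delta}$ to $\one_{\Gamma_\delta}$. Hence $-|x|$ is a potential for $\psi_\delta$, for every $\delta$.

\begin{proposition}\label{prop:cone}
Let $f^-=\one_{B_6}$. There is a non-negative $f^+\in L^{p,1}(B_6)$ with the same mass such that $\sigma_z\notin L^s$ for all $|z|\le R_0$ and all $s>dp/(d-1)$.
\end{proposition}
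\begin{proof}
In polar coordinates one finds $\sigma[\psi_\delta](x)=(\delta^{-d}-1)|x|/d$ on $\delta\Gamma_\delta$. This set has measure $c\,\delta^{dp}$, so
$$\|\sigma[\psi_\delta]\|_{L^s}^s\ge c\,\delta^{dp-(d-1)s}.$$
Take $\delta_n=4^{-n}$, $g=\sum_{n\ge1}\frac1{n(n+1)}\psi_{\delta_n}$ and $f^+=f_0+g$. Then $f^+\ge0$ and $f^+\in L^{p,1}$. By Lemma \ref{lem:shield} and (P1), we have $\sigma_z\ge\sigma[g]\ge\frac1{n(n+1)}\sigma[\psi_{\delta_n}]$ for every $n$ and every $|z|\le R_0$. We conclude by letting $n\to\infty$.
\end{proof}

If the target may be singular, we can go further. When the uniform target in the cone is replaced by atoms, the rays leaving the tip converge to these atoms, and the flow stays concentrated along the whole cone. To obtain one example for many translations, we make the target atomic in thin slabs and arrange small cones in rows crossing the slabs.

\begin{proposition}\label{prop:atoms}
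There are a non-negative $f^+\in L^{p,1}(B_6)$, a non-negative measure $\nu$ on $B_6$ with the same mass, and a compact set $Z\subset\R^d$ with $|Z|>0$, such that $\sigma_z\notin L^s$ for all $z\in Z$ and all $s>(dp-1)/(d-1)$.
\end{proposition}
\begin{proof}
Let $\varepsilon_1>0$ be small, depending on $d$, and put $\ell_k=\varepsilon_{k+1}=\varepsilon_k^{16}$. Define the slabs and the rows
$$A_k=\big\{-2\varepsilon_k<x_1<-\varepsilon_k,\ |x'|<\tfrac12\big\},\qquad P_k=\big\{t\,e_1+4^{-k}e_2\;:\;t\in\tfrac{\varepsilon_k}4\mathbb Z,\ |t|\le\tfrac15\big\}.$$
We have $\#P_k\le C/\varepsilon_k$. The closed balls $\overline B(x,\varepsilon_k^8)$, with $x\in P_k$ and $k\ge1$, are pairwise disjoint and contained in $B_1$. Let
$$Z=\big\{|z|\le R_0\;:\;|x_1-z_1+3\varepsilon_n|\ge2\varepsilon_k^2\ \mbox{ whenever }n\ge k\mbox{ and }x\in P_k\big\}.$$
Since $3\varepsilon_n\le\varepsilon_k^2$ for $n>k$, each $x\in P_k$ excludes a set of values of $z_1$ of length at most $10\varepsilon_k^2$. The total excluded length is at most $C\varepsilon_1$. So $Z$ is compact, and $|Z|>0$ for small $\varepsilon_1$.

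We will choose numbers $\delta_k\in(0,1/4]$ and finitely atomic measures $\omega_k$ on $A_k$ of mass $|A_k|$. Put
$$\Psi_k=\sum_{x\in P_k}\psi_{\delta_k}\Big(\frac{\cdot-x}{\ell_k}\Big),\qquad\mu^n=\Big(f_0+\sum_{k\le n}\Psi_k\Big)\cdot\Leb^d,\qquad\nu^n=\one_{B_6}\cdot\Leb^d+\sum_{k\le n}\big(\omega_k-\one_{A_k}\cdot\Leb^d\big).$$
These measures are non-negative. For any choice of the parameters, $\|\Psi_k\|_{L^{p,1}}\le C(\ell_k^d\,\#P_k)^{1/p}$ is summable. Thus $(\mu^n,\nu^n)$ converges to a pair $(f^+\cdot\Leb^d,\nu)$ with $f^+\in L^{p,1}$.

\smallskip
\emph{Step 1: one cone is undisturbed.} Fix $n$ and $z\in Z$. Choose $x^0\in P_n$ with $|x^0_1-z_1+\frac32\varepsilon_n|\le\varepsilon_n/4$, so that $\overline B(x^0,\ell_n)\subset A_n+z$. We claim that $\mu^n-\nu_z^{n-1}$ has a potential equal to $-|\cdot-x^0|$ on this ball.

By Lemma \ref{lem:shield}, it suffices to find such a potential for $g=\mu^n-\nu_z^{n-1}-g_z^0$, which is supported in $B_1$. The half-space $\Pi=\{y_1\le z_1-3\varepsilon_n\}$ contains $A_k+z$ for all $k<n$. Since $z\in Z$, each ball $D=\overline B(x,\varepsilon_k^8)$, with $x\in P_k$ and $k\le n$, either lies in $\Pi$ or is at distance at least $\varepsilon_k^2$ from $\Pi$. In the second case we call $D$ \emph{free}. The ball centered at $x^0$ is free.

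Remove from $g$ the copies of $\psi_{\delta_k}$ lying in free balls. What remains is a measure $g'$ of zero mass on $\Pi_1=\Pi\cap\overline{B_1}$. Let $u$ be a potential for $g'$, and set
$$u^+(y)=\min_{a\in\Pi_1}\big(u(a)+|y-a|\big),\qquad u^-(y)=\max_{a\in\Pi_1}\big(u(a)-|y-a|\big),\qquad v=\frac{u^++u^-}2.$$
The function $v$ is $1$-Lipschitz and equals $u$ on $\Pi_1$. At a.e.\ $y\in B_1\setminus\Pi$, the gradients $\nabla u^\pm$ are unit vectors with $\pm\partial_1u^\pm\ge\dist(y,\Pi)/2$. Hence
$$|\nabla v(y)|^2=1-\tfrac14|\nabla u^+-\nabla u^-|^2\le1-\tfrac14\dist(y,\Pi)^2.$$
On the boundary of a free ball $D=\overline B(x,\varepsilon_k^8)$, this gives
$$|v-v(x)|\le(1-\varepsilon_k^4/8)\,\varepsilon_k^8\le\varepsilon_k^8-2\ell_k.$$
So the function equal to $v$ on $\partial D$ and to $v(x)-|\cdot-x|$ on $\overline B(x,\ell_k)$ is $1$-Lipschitz. In each free ball, replace $v$ by a $1$-Lipschitz extension of this function. The result is a potential for $g'$ and for each removed term, hence for $g$. Adding a constant proves the claim.

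\smallskip
\emph{Step 2: atoms keep the flow concentrated.} Fix $s>1$, the numbers $\delta_1,\dots,\delta_n$, and the measures $\omega_1,\dots,\omega_{n-1}$. We claim that, as $\omega_n\rightharpoonup\one_{A_n}\cdot\Leb^d$,
\begin{equation}\label{lower}
\liminf\ \inf_{z\in Z}\big\|\sigma[\mu^n-\nu^n_z]\big\|_{L^s}^s\ge c\,\delta_n^{\,dp-1-(d-1)s},
\end{equation}
where $c>0$ depends only on $d$, $s$ and $\ell_n$.

Consider a sequence of such measures $\omega_n$, points $z^j\in Z$, and corresponding optimal plans $\gamma_j$ with transport densities $\sigma^j$. Along a subsequence, $z^j\to z\in Z$ and $\gamma_j\rightharpoonup\gamma$, where $\gamma$ is optimal between $\mu^n$ and $\nu_z^{n-1}$. Take $x^0$ as in Step 1, and rescale so that $B(x^0,\ell_n)$ becomes $B_1$; this only affects $c$. Write $\delta=\delta_n$, $\Gamma=\Gamma_\delta$ and $V=\Gamma\cap\{y_1>1/4\}$.

In $\Gamma$, the source has density $\delta^{-d}\one_{\delta\Gamma}$ and the limit target has density $1$. By Step 1, if $(a,y)\in\spt\gamma$ and $y\in V$, then $a\in[0,y]$. Therefore $\gamma(\delta\Gamma\times V)=|V|\ge|\Gamma|/2$. Since $\delta\Gamma\times V$ is open, we have
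$$\gamma_j(\delta\Gamma\times V)\ge|\Gamma|/4\qquad\mbox{for large }j.$$

For large $j$, the target of $\gamma_j$ in $V$ consists of finitely many atoms $y^i$. Let $W_i$ be the set of points where the segments $[a,y^i]$, with $a\in\delta\Gamma$ and $(a,y^i)\in\spt\gamma_j$, cross the hyperplane $\{y_1=\delta/2\}$. These $\sigma$-compact sets lie in the base of $\delta\Gamma$, which has area $2d\,\delta^{d-1}|\Gamma|$. Rays do not cross, so a point common to two of the sets is collinear with the two atoms. Thus the $W_i$ are disjoint up to finitely many points.

Let $Y$ be the union of the cones with base $W_i$ and vertex $y^i$. Their heights lie between $1/8$ and $1/2$. Consequently, using \eqref{sigma},
$$|Y|\le\delta^{d-1}|\Gamma|,\qquad\sigma^j(Y)\ge|\Gamma|/32.$$
H\"older's inequality gives $\|\sigma^j\|_{L^s}^s\ge32^{-s}\,|\Gamma|\,\delta^{-(d-1)(s-1)}$. As $|\Gamma|=c\,\delta^{d(p-1)}$, this proves \eqref{lower}.

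\smallskip
\emph{Step 3: choice of the parameters.} Put $s_n=\frac{dp-1}{d-1}+\frac1n$. Consider the pairs of measures of mass $|B_6|$ on $\overline{B_6}$ with absolutely continuous first component, equipped with a metric for weak convergence. By (P2) and the compactness of $Z$, the sets
$$\mathcal O_n=\Big\{(\mu,\nu)\;:\;\inf_{z\in Z}\|\sigma[\mu-\nu_z]\|_{L^{s_n}}>n\Big\}$$
are open. By \eqref{lower}, choosing first $\delta_n$ small and then $\omega_n$ close to $\one_{A_n}\cdot\Leb^d$, we obtain $(\mu^n,\nu^n)\in\mathcal O_n$, as close as we wish to $(\mu^{n-1},\nu^{n-1})$. Inductively, we can thus keep all later pairs in a closed ball around $(\mu^n,\nu^n)$ contained in $\mathcal O_n$. The limit pair belongs to every $\mathcal O_n$. For $z\in Z$ and $s>(dp-1)/(d-1)$, H\"older's inequality then gives $\|\sigma_z\|_{L^s}\ge cn$ for all large $n$.
\end{proof}

Statement (A) of the Introduction follows from Proposition \ref{prop:linear}(a) if $p\le2-1/d$, and from Proposition \ref{prop:cone} otherwise. Statement (C) is Proposition \ref{prop:linear}(b). Statement (B) follows from Proposition \ref{prop:atoms} if $p\le1+1/d$. For larger $p$, take $f^+=\one_{B_1}$ and let $\nu$ be a point mass at the origin. For $|z|\le1/2$ we then have $\sigma_z(x)\ge c|x-z|^{1-d}$ near $z$, so $\sigma_z\notin L^{d/(d-1)}$.

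\begin{remark}
Propositions \ref{prop:cone} and \ref{prop:atoms} use a source and a target with overlapping supports. We do not know whether the planar thresholds $2p$ and $2p-1$ can be raised if one considers only translations for which the supports are disjoint.
\end{remark}

\section{Appendix: The square function estimate}
\begin{proposition}
Inequality \eqref{square} holds for every $f\in L^2(\R\times[0,1])$, with an absolute constant.
\end{proposition}
\begin{proof}
Let $\hat f(\xi,t)$ be the Fourier transform of $f$ in $x$. Write $f=\sum_{k\in\mathbb Z}f_k$, where $\hat f_k$ is the restriction of $\hat f$ to $2^k\le|\xi|<2^{k+1}$. Up to an additive constant, the function associated with $f_k$ by \eqref{F} is
$$F_k(a,b)=\frac1{2\pi}\int_0^1\!\!\int_\R e^{i\xi(a+bt)}\,\frac{\hat f_k(\xi,t)}{i\xi}\dd\xi\dd t.$$
The bound $|F(a,b)|\le(|a|+|b|)^{1/2}\|f\|_{L^2}$, applied to the tails of $\sum f_k$, shows that $F=\sum_k(F_k-F_k(0,0))$ locally uniformly. Hence $\beta(Q)\le\sum_k\beta_k(Q)$, where $\beta_k$ is defined with $F_k$ in place of $F$.

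The change of variables $(\xi,t)\mapsto(\xi,\xi t)$ has Jacobian $|\xi|$. It shows that the spectrum of $F_k$ lies in $B_{2^{k+2}}$ and, by Plancherel's theorem,
$$\|F_k\|_{L^2}^2\le C2^{-3k}\|f_k\|_{L^2}^2,\qquad\|D^2F_k\|_{L^2}^2\le C2^{k}\|f_k\|_{L^2}^2.$$
If $g\in L^2(\R^2)$ has spectrum in $B_{4/\ell}$, where $\ell$ is dyadic, the Sobolev inequality on each square gives
\begin{equation}\label{sampling}
\sum_{\ell(Q)=\ell}\ \sup_{3Q}|g|^2\le C\sum_{m=0}^2\ell^{2m-2}\|D^mg\|_{L^2}^2\le C\ell^{-2}\|g\|_{L^2}^2.
\end{equation}

Now let $\ell(Q)=2^{-j}$. If $k\le j$, we use $\beta_k(Q)\le C2^{-j}\sup_{3Q}|D^2F_k|$ and apply \eqref{sampling} to $D^2F_k$ with $\ell=2^{-j}$. If $k>j$, we use $\beta_k(Q)\le2^j\sup_{3Q}|F_k|$, subdivide the squares, and apply \eqref{sampling} to $F_k$ with $\ell=2^{-k}$. In both cases,
$$\sum_{\ell(Q)=2^{-j}}\beta_k(Q)^2\,\ell(Q)\le C\,2^{-|j-k|}\|f_k\|_{L^2}^2.$$
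By the inequalities of Minkowski and Young,
\[\sum_Q\beta(Q)^2\ell(Q)\le C\sum_j\Big(\sum_k2^{-|j-k|/2}\|f_k\|_{L^2}\Big)^2\le C\|f\|_{L^2}^2.\qedhere\]
\end{proof}

\end{document}
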